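\documentclass{article}
\usepackage{times, natbib, amsmath, amssymb, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\col}{\mathrm{col}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Counting Proof of the Characterization of Non-Unique
Nonnegative Matrix Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonnegative matrix may have many essentially different nonnegative
matrix factorizations (NMFs). Pan and Doshi-Velez sorted this
non-uniqueness into three types, showed that each type occurs, and
determined when the second occurs in a separable factorial
articulation family. Their argument depends on a uniqueness theorem
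of Donoho and Stodden. We give a self-contained proof whose only step
beyond elementary linear algebra is a count of nonzero entries. This
one count gives the nonnegative rank of such a family, reproves the
uniqueness theorem, and reduces the search for all factorizations to
a linear equation.
\end{abstract}

\section{Introduction}

Nonnegative matrix factorization writes a data matrix $S$ as a
product $WH$ of nonnegative matrices, so that each data point is
assembled additively from the columns of $W$ \citep{Lee}. Since these
columns are read as the parts of the data, it matters whether the
data determine them.

Often they do not. Most criteria for uniqueness concern the case in
which the number $R$ of columns of $W$ equals $\rank(S)$
\citep{Laurberg, Gillis}, and the same is true of the matrix case of
the recent criterion of \citet{Wang}. \citet{Pan} proposed a
classification that also covers $R>\rank(S)$. Competing
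factorizations may lie in one subspace (Type I), they may lie in
different subspaces (Type II), or both may happen (Type III).

As those authors observe, the division into cases is easy, and the
work lies in realizing the types. For Type II one must exclude every
shorter factorization, and also every second factorization within the
subspace of a given one. They do so by quoting the theorem of
\citet{Donoho}, whose proof uses dual cones and their extreme rays,
and by adding a separate argument for the nonnegative rank.

In this paper, we replace all of this with one chain of inequalities,
display \eqref{eq:count}. Section \ref{sec:types} proves the
classification together with the existence of each type (Theorem 5 of
Pan and Doshi-Velez and its examples). Section \ref{sec:sep} deduces
their criterion for Type II (their Theorem 8) in a few more lines. No
proof below relies on a cited result. Read word for word, the
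original classification says more than is true. We state it with the
conventions it needs, and Section \ref{sec:sharp} gives a
counterexample to each stronger reading.

\section{Brief Review of Exact Factorizations}\label{sec:review}

Let $S\in\R_+^{M\times N}$. A \emph{rank-$R$ solution} is a pair
$W\in\R_+^{M\times R}$, $H\in\R_+^{R\times N}$ with $S=WH$. The least
possible $R$ is the \emph{nonnegative rank} $\rank_+(S)$, which is at
least $\rank(S)$. A \emph{monomial} matrix is a permutation matrix
times a positive diagonal matrix. For monomial $\Pi$, the solutions
$(W,H)$ and $(W\Pi,\Pi^{-1}H)$ are \emph{equivalent}. We call $S$
\emph{non-identifiable} if it has two inequivalent rank-$R$
solutions.

If the columns of $W$ are linearly independent, then
$\cone(W)=W\R_+^R$ is a \emph{simplicial cone with $R$ generators},
and we call the solution $(W,H)$ \emph{simplicial}. The span of this
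cone is the column space $\col(W)$.

\begin{defn}[\citealp{Donoho}]
Fix $P$ \emph{parts}, each with $A\geq3$ \emph{articulations}. Let
$R=PA$ and $[A]=\{1,\dots,A\}$, and index the columns of $W$ and the
rows of $H$ by the pairs $(p,a)$. A solution $S=WH$ is a
\emph{separable factorial articulation family} if it has the
following two properties.
\begin{enumerate}
\item \emph{Complete Factorial Sampling.} For every $x\in[A]^P$, some
column of $H$ is nonzero in exactly the rows $(1,x_1),\dots,(P,x_P)$.
\item \emph{Separability.} Some $R$ rows of $W$, suitably ordered,
form a positive diagonal matrix $D$. We call the rows in these
positions the \emph{anchor rows}.
\end{enumerate}
\end{defn}

The theorem of Donoho and Stodden, in the form used by \citet{Pan},
says that such a solution is unique within $\col(W)$. The requirement
$A\geq3$ was added by Pan and Doshi-Velez.

Our tool comes from another literature. The supports of the rank-one
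terms of a factorization are rectangles that cover the support of the
matrix \citep{Yannakakis}, and bounding the size of a rectangle is a
standard way to bound the number of terms; see \citet{FKPT} for
bounds of this kind. The value $\rank_+(H)=PA$ for the binary
factorial matrix is also known there, because that matrix is the
slack matrix of a product of simplices \citep{Grande, Tiwary}. Those
results give the number of terms but do not identify the
factorizations. What we add is that the size bound is tight here, and
that its equality case forces the factorization.

\section{Characterizing the Three Types}\label{sec:types}

Fix $S$ and $R$. Let $\C$ be the set of simplicial cones in $\R_+^M$
that have $R$ generators and contain the columns of $S$.

\begin{thm}\label{thm:main}
The matrix $S$ has two inequivalent simplicial solutions if and only
if $|\C|\geq2$. In that case exactly one of the following holds, all
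solutions mentioned being simplicial.
\begin{enumerate}
\item[] \textbf{Type I.} All cones in $\C$ have the same span. Then
any two solutions are related by $(W',H')=(WQ,Q^{-1}H)$ with $Q\in
\R^{R\times R}$ invertible.
\item[] \textbf{Type II.} No two cones in $\C$ have the same span.
Then any two solutions are related by $S=WH=(QW)H'$ with $Q\in
\R^{M\times M}$ invertible. Moreover, if $(W,H)$ and $(WZ,Z^{-1}H)$
are both solutions, then $Z$ is monomial.
\item[] \textbf{Type III.} Two cones in $\C$ have the same span, and
two have different spans. Then there are three solutions
\[
S=WH=(Q_1W)H'=(Q_1WQ_2)(Q_2^{-1}H'),
\]
where $Q_1$ and $Q_2$ are invertible, $\col(Q_1W)\neq\col(W)$, and
$Q_2$ is not monomial.
\end{enumerate}
If $\rank(S)=R$, then $\rank_+(S)=R$ and the type is I. In Types II
and III, $\rank(S)<R$. Finally, each type occurs for a matrix with
$\rank_+(S)=R$ all of whose rank-$R$ solutions are simplicial.
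\end{thm}

\begin{proof}[Proof of the classification]
In a simplicial solution, the columns of $W$ generate the extreme
rays of $\cone(W)$, so the cone determines them up to order and
scale. Since $W$ is injective, it determines $H$. Thus
$(W,H)\mapsto\cone(W)$ is a bijection from equivalence classes onto
$\C$.

If $|\C|\geq2$, the map that sends a cone to its span is constant,
injective, or neither. These are the three types. Two bases $W,W'$ of
one subspace satisfy $W'=WQ$, and then $H'=Q^{-1}H$; their cones
coincide exactly when $Q$ is monomial. Any two independent $R$-tuples
extend to bases of $\R^M$, so an invertible $M\times M$ matrix
carries one to the other. These two facts give all the formulas. For
Type III, apply them to two cones with a common span and a third cone
$\cone(W)$ with another span.

Every span has dimension $R$ and contains $\col(S)$, so the map is
constant when $\rank(S)=R$. The rank assertions now follow from
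$\rank(S)\leq\rank_+(S)\leq R$.
\end{proof}

It remains to realize the types. The following count does the work.

\begin{prop}\label{prop:count}
Let $S=WH$ be a separable factorial articulation family. Then
$\rank_+(S)=R$, and every rank-$R$ solution is equivalent to one of
the form $(W',H)$ in which the anchor rows of $W'$ form $D$. Such
matrices $W'$ have independent columns, and distinct ones have
distinct column spaces.
\end{prop}

\begin{proof}
Let $(W',H')$ be any solution of rank $K\leq R$. Write the anchor
rows of $W'$ as $DU$, with $U\in\R_+^{R\times K}$. The anchor rows of
$S$ give
\[
H=UH'=\sum_{k=1}^K U_{\cdot,k}H'_{k,\cdot}.
\]
Choose one column of $H$ for each $x\in[A]^P$, as in the sampling
property. These columns contain $PA^P$ nonzero entries.

Let $d_k$ be the number of nonzero entries of $U_{\cdot,k}$. If the
$k$-th term is nonzero in column $x$, it is nonzero there in exactly
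those $d_k$ rows. Nothing cancels, so each of these rows has the form
$(p,x_p)$. They therefore prescribe $d_k$ coordinates of $x$, and the
term is nonzero in at most $A^{P-d_k}$ of the chosen columns. Hence
\begin{equation}\label{eq:count}
PA^P\;\leq\;\sum_{k=1}^K d_kA^{P-d_k}\;\leq\;KA^{P-1}\;\leq\;PA^P.
\end{equation}
The middle step uses $d\leq A^{d-1}$, which holds for all integers
$d\geq0$ and, as $A\geq3$, is strict unless $d=1$.

Equality holds throughout, so $K=R$ and every $d_k=1$. Since $H$ has
no zero row, neither does $U$. Thus $U$ is monomial, and
$(W'U^{-1},UH')$ has the stated form.

A matrix with anchor rows $D$ has independent columns. If two such
matrices have the same column space, then $W''=W'Q$ for some $Q$, and
the anchor rows give $D=DQ$. So $W''=W'$.
\end{proof}

In particular, this proves the theorem of Donoho and Stodden as
stated in Section \ref{sec:review}. The next three examples complete
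the proof of Theorem \ref{thm:main}.

\begin{ex}\label{ex:one}
\emph{Type I.} Let
$B=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and
$R=2$. The solutions $(I_2,B)$ and $(B,I_2)$ are inequivalent. Since
$\rank(B)=R$, all solutions are simplicial, $\rank_+(B)=2$, and the
type is I. \hfill$\square$
\end{ex}

\begin{ex}\label{ex:two}
\emph{Type II.} We use the matrix of \citet{Pan}. Take $P=2$, $A=3$,
and let $F$ be the $6\times9$ matrix with columns $e_i+e_{3+j}$ for
$1\leq i,j\leq3$. Let $T$ be $F$ with a row of ones appended. Then
$T=W_1F=W_2F$, where
\[
W_1=\begin{pmatrix}I_6\\1\;1\;1\;0\;0\;0\end{pmatrix},\qquad
W_2=\begin{pmatrix}I_6\\0\;0\;0\;1\;1\;1\end{pmatrix}.
\]
By Proposition \ref{prop:count}, $\rank_+(T)=6$, all rank-$6$
solutions are simplicial, these two are inequivalent, and no two
cones in $\C$ share a span. \hfill$\square$
\end{ex}

\begin{ex}\label{ex:three}
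\emph{Type III.} Let $S$ be the block-diagonal matrix $B\oplus T$. A
rank-one matrix that vanishes outside the two blocks meets only one
of them. So $\rank_+(S)=2+6=8$, and every rank-$8$ solution is, after
reordering, a direct sum of solutions from Examples \ref{ex:one} and
\ref{ex:two}. In particular it is simplicial. The left factors
$I_2\oplus W_1$ and $B\oplus W_1$ give different cones with the same
span, while $I_2\oplus W_2$ gives another span. \hfill$\square$
\end{ex}

\section{Characterizing Type II in Factorial Families}\label{sec:sep}

Let $S=WH$ be a separable factorial articulation family with
$P\geq2$. Assume that $H$ is binary and that each of its columns has
exactly one $1$ in each part. Put $\mu_{m,p}=\min_a W_{m,(p,a)}$.

\begin{thm}\label{thm:sep}
We have $\rank(S)=R-P+1<R=\rank_+(S)$. Up to equivalence, and without
repetition, the rank-$R$ solutions are the pairs $(W^c,H)$ given by
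\begin{equation}\label{eq:all}
W^c_{m,(p,a)}=W_{m,(p,a)}+c_{m,p},\qquad
c_{m,p}\geq-\mu_{m,p},\qquad \sum_{p}c_{m,p}=0.
\end{equation}
Consequently, $S$ is non-identifiable if and only if some row of $W$
is strictly positive on all articulations of some part. In that case
$S$ is of Type II and has infinitely many inequivalent solutions.
\end{thm}

\begin{proof}
A row vector $z$ satisfies $zH=0$ exactly when $\sum_pz_{(p,x_p)}=0$
for all $x\in[A]^P$. Varying one coordinate of $x$ at a time, we see
that this means $z_{(p,a)}=c_p$ for constants $c_p$ with sum zero.
Since $W$ is injective, $\rank(S)=\rank(H)=R-(P-1)$.

By Proposition \ref{prop:count}, it remains to solve $(W'-W)H=0$ with
$W'\geq0$, and the solutions are those in \eqref{eq:all}. If all the
$\mu_{m,p}$ in row $m$ vanish, the only choice in that row is
$c_{m,\cdot}=0$. Otherwise the choices form a simplex of dimension
$P-1\geq1$. Anchor rows are of the first kind, so Proposition
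\ref{prop:count} shows that different $c$ give different column
spaces.
\end{proof}

This contains Proposition 2, Corollary 2 and Theorems 7--9 of
\citet{Pan}. The operation in \eqref{eq:all}, which moves a constant
from one part to another, is theirs.

\begin{remark}
Their criterion is printed with ``$\geq0$'', which every row
satisfies. Their proofs use strict positivity, at least two parts,
and one $1$ per part in each column, as we have assumed. If arbitrary
further columns are allowed in $H$, they only add equations on $W'$,
so the criterion remains necessary. It is then no longer sufficient,
since appending $I_R$ to $H$ forces $W'=W$.
\end{remark}

\subsection{Example: The Swimmer Images}

The least entry in row $m$ of $S$ is $\sum_p\mu_{m,p}$. The solution
set can therefore be read from the data: it is a product of
$(P-1)$-simplices, one for each strictly positive row of $S$. The
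Swimmer images, as described by \citet{Luce}, have four limbs in four
disjoint positions each and a fixed body of fourteen pixels.
Assigning the body to one limb gives a family with $P=A=4$. Its rank
is $13$, its nonnegative rank is $16$ (as Gillis and Luce note), and
its rank-$16$ solutions form a product of fourteen tetrahedra.

\section{Discussion}

The case division in Theorem \ref{thm:main} is that of Pan and
Doshi-Velez, and we have only written it out. The simplification lies
in Proposition \ref{prop:count}. It treats shorter factorizations,
factorizations with dependent columns, and factorizations in other
subspaces all at once, with no duality and no induction. We close by
explaining why the hypotheses take the form they do.

\subsection{Stronger Readings of the Classification}\label{sec:sharp}

Theorem \ref{thm:main} differs in three places from a literal reading
of the original. Each difference is forced.

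\paragraph{The generators must be independent.}
The original descriptions of the types presuppose this, since they
refer to $R$-dimensional spans. It is automatic when $\rank(S)=R$,
and for factorial families by Proposition \ref{prop:count}, but it
cannot be dropped in general. By Theorem \ref{thm:sep}, the transpose
$T^\top$ has infinitely many inequivalent rank-$6$ solutions, each
equivalent to one with left factor $F^\top$. They all give the same
cone. Without independence, then, non-uniqueness need not produce a
second cone, simplicial or otherwise.

\paragraph{Type I does not imply $\rank(S)=R$.}
The original presents this equality as part of a restatement of Type
I. Take $S=B\oplus F$. As in Example \ref{ex:three},
$\rank_+(S)=8=M$, so for $R=8$ every cone in $\C$ spans $\R^8$. The
left factors $I_8$ and $B\oplus I_6$ give two such cones. Yet
$\rank(S)=2+5=7$. If the equality were required in Type I, this
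matrix would belong to no type.

\paragraph{In Type II, $R=\rank_+(S)$ is a hypothesis.}
When $R$ is chosen to be the nonnegative rank, Theorem \ref{thm:main}
gives the original clause $R=\rank_+(S)>\rank(S)$. The equality does
not follow from the condition on cones. Let $E$ be the $6\times6$
circulant with first row $(0,0,1,2,2,1)$, let $S$ be $E$ with a row
of ones appended, and take $R=6$. The rows of $S$ are affine
functions on the vertices of a regular hexagon, and row $i$ of $E$
vanishes on the $i$-th edge. In a simplicial solution $W$ has a left
inverse, so the rows of $H$ are affine functions too. A nonzero row
of $H$ that contributes to row $i$ of $E$ vanishes on that edge, and
is therefore a multiple of that row. Hence, up to equivalence,
\[
H=E,\qquad W=\begin{pmatrix}I_6\\v\end{pmatrix},\qquad
v\geq0,\qquad vE=(1,\dots,1).
\]
Rows of $E$ for opposite edges sum to $(2,\dots,2)$, so there are
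several choices of $v$. Different choices give different spans, and
the type is II. However, $\rank_+(S)\leq5$, because every row of $S$
is a nonnegative combination of
\begin{gather*}
(0,0,1,2,1,0),\quad(1,0,0,1,0,0),\quad(2,1,0,0,0,1),\\
(0,0,0,0,1,1),\quad(0,1,1,0,0,0).
\end{gather*}
These five vectors come from the known device of folding a regular
polygon along an axis of symmetry; see \citet{FRT}.

\subsection{Two Articulations}

For $A=2$ the inequalities \eqref{eq:count} remain valid, so the
nonnegative rank is still $PA$. But $d\leq A^{d-1}$ now has a second
equality case, $d=2$. This accounts for the counterexample that led
Pan and Doshi-Velez to require $A\geq3$. When $P=A=2$, the binary
factorial matrix $H$ is square, and in the extra factorization
$H=HI_4$ every $d_k$ equals $2$.

\end{document}
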